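# Universal Consistency of Regression via Sklar's Theorem: Arbitrary Copulas, Arbitrary Dimension, and a Critical Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional distributions can be estimated by inserting the empirical marginals into a checkerboard or Bernstein approximation of the empirical copula. We show that this works for any number of covariates and every copula. The Bernstein estimator is strongly consistent at almost every point, and the checkerboard estimator is strongly consistent in integrated Wasserstein distance. For pointwise mean regression there is a critical resolution. With one covariate and resolution $\lfloor n^s\rfloor$, an integrable response suffices if $s>1/2$ (checkerboard) or $s>2/3$ (Bernstein). At and below these values, consistency for all copulas holds if and only if $\mathbb E|Y|\log^+|Y|<\infty$. We prove the corresponding dichotomy in every dimension for covariates with an absolutely continuous copula. Winsorizing the response marginal removes the logarithm.

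*Keywords:* Conditional distribution, Copula, Nonparametric regression, Universal consistency

*2020 MSC:* 62G08, 62G20, 62H05, 60F15

## 1 Introduction

Mean, quantile and expectile regression all summarize the conditional distribution of a response $Y$ given covariates $X\in\mathbb R^d$. A basic requirement for a nonparametric estimator of these quantities is *universal consistency*, that is, convergence whatever the distribution of $(X,Y)$ may be.

For local averaging methods this theory goes back to Stone (1977). Devroye (1981) and Greblicki et al. (1984) showed that kernel estimators converge at almost every point, in probability for integrable $Y$ and almost surely for bounded $Y$. Almost sure pointwise convergence for every distribution with integrable $Y$ is called *strong universal pointwise consistency* and is much more delicate; see Kozek et al. (1998), Algoet and Györfi (1999) and Walk (2001, 2008).

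Sklar's theorem suggests another route, in which the copula and the marginals are estimated separately. Noh et al. (2013) used parametric copulas, and Dette et al. (2014) showed how badly this can fail under misspecification. Janssen et al. (2016) studied Bernstein estimators for smooth bivariate copulas.

Our starting point is the work of Schärer and Trutschnig (2026). They prove uniform strong consistency of the checkerboard and Bernstein estimators of the conditional distribution for resolutions $\lfloor n^s\rfloor$ with $s<1/2$. Their theory has three restrictions. It treats one covariate. It requires a Markov kernel that is continuous on the closed unit square, which excludes even the Clayton family. For means and expectiles, it also assumes that the estimated distributions are uniformly integrable, which is verified there for bounded $Y$.

Without continuity, checkerboard consistency is known on the bounded copula scale for one covariate (Junker et al., 2021; Kaiser and Trutschnig, 2025; Ansari and Wiesel, 2026), and for a multivariate dependence measure (Griessenberger et al., 2022).

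The present paper removes all three restrictions. Uniform convergence in $x$ is impossible in general, so we consider almost everywhere and integrated convergence. The following exponents govern the results.

| Approximation | Range of $s$ | Critical exponent $s^*$ |
|---|---|---|
| checkerboard | $0<s<1/d$ | $1/(d+1)$ |
| Bernstein | $0<s<2/d$ | $2/(d+2)$ |

1. For every copula, the Bernstein estimator converges weakly to the conditional distribution, almost surely and almost everywhere. So does the checkerboard estimator if the copula of the covariates is absolutely continuous, which is automatic for $d=1$ (Theorem 3.1).
2. In these cases the conditional means converge if $\mathbb E|Y|\log^+|Y|<\infty$. If $s>s^*$ and the covariate copula is absolutely continuous, $\mathbb E|Y|<\infty$ suffices (Theorem 4.1).
3. If $s\le s^*$, then for *every* integrable marginal with $\mathbb E|Y|\log^+|Y|=\infty$ there is a copula with a continuous Markov kernel for which the estimated mean diverges almost everywhere (Theorem 4.5).
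4. After winsorizing the response marginal, the Bernstein estimator is strongly universally pointwise consistent in every dimension (Theorem 4.4).
5. The unmodified checkerboard estimator is strongly consistent in integrated $p$-Wasserstein distance for every copula, whenever $\mathbb E|Y|^p<\infty$ (Theorem 5.1).

In particular, for one covariate the checkerboard estimator fails to be universally pointwise consistent throughout the range $s<1/2$ considered by Schärer and Trutschnig, while it has this property for $1/2<s<1$. The empirical beta copula yields an estimator with this property and without any tuning parameter.

The classical theory does not apply directly, because these estimators smooth the ranks of the response as well as those of the covariates. The roughly $n/N$ most extreme observations, where $N$ is the resolution, exchange response values regardless of their covariates. The critical exponent is the point at which the smoothing windows around these observations cease to cover the covariate space.

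Section 2 fixes notation. Section 3 proves weak convergence of the conditional distributions, Section 4 treats their moments, and Section 5 treats integrated errors. Section 6 draws the consequences for regression.

## 2 Notation and Preliminaries

Write $\mathbb I=[0,1]$, $\lambda$ for Lebesgue measure, and $\bar v=\min\{v,1-v\}$. Let $I_1^N=[0,\frac1N]$ and $I_j^N=(\frac{j-1}N,\frac jN]$ for $2\le j\le N$.

The vector $(X,Y)$ has distribution function $H$, continuous marginals $F_1,\dots,F_d,G$, and copula $A$. Remark 6.4 deals with ties. Put
$$F(x)=(F_1(x_1),\dots,F_d(x_d)),\qquad U=F(X),\qquad V=G(Y).$$
Let $\mu_A$ be the law of $(U,V)$, $\mu$ the law of $U$, and $g$ the quantile function of $G$, so that $Y=g(V)$ almost surely. Let $K_A(u,\cdot)$ be the Markov kernel of $V$ given $U=u$. The image $K_H(x,\cdot)$ of $K_A(F(x),\cdot)$ under $g$ is a Markov kernel of $Y$ given $X=x$.

We observe independent copies $(X_i,Y_i)$, with transforms $(U_i,V_i)$. Their coordinatewise ranks among the first $n$ observations are $R_{i1},\dots,R_{id},S_i$. The empirical copula $E_n$ spreads mass $1/n$ uniformly over each box $I^n_{R_{i1}}\times\dots\times I^n_{R_{id}}\times I^n_{S_i}$.

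For $p\ge1$, $d_p$ is the Wasserstein distance of order $p$. Convergence in $d_p$ is equivalent to weak convergence together with uniform integrability of $|y|^p$ (Villani, 2009, Theorem 6.9).

### 2.1 Checkerboard and Bernstein Estimators

Let $p_{N,j}(t)=\binom Njt^j(1-t)^{N-j}$. For $t\in\mathbb I$ and $a\in I_j^N$ define
$$\kappa_N(t,a)=\begin{cases}N\mathbf 1_{I_j^N}(t)&\text{(checkerboard)},\\ Np_{N-1,j-1}(t)&\text{(Bernstein)}.\end{cases}$$
Then $0\le\kappa_N\le N$, and $\kappa_N$ integrates to one in each argument. With $\pi_r(t)=n\int_{I_r^n}\kappa_N(t,a)\,da$, the corresponding approximation $A_n$ of $E_n$ has density
$$\frac1n\sum_{i=1}^n\pi_{R_{i1}}(u_1)\cdots\pi_{R_{id}}(u_d)\,\pi_{S_i}(v).$$
Normalizing in $v$ gives $K_{A_n}$. With the empirical marginals $F_n=(F_{n,1},\dots,F_{n,d})$ and $G_n$, the estimator is
$$\hat K_n(x,(-\infty,y])=K_{A_n}\big(F_n(x),[0,G_n(y)]\big).$$
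For $d=1$ this is the estimator of Schärer and Trutschnig (2026). Explicitly,
$$\hat K_n(x,\cdot)=\sum_{i,l=1}^nW_iP_{il}\,\delta_{Y_l},\tag{2.1}$$
where
$$W_i=\frac{\omega_i}{\sum_l\omega_l},\qquad \omega_i=\prod_{k=1}^d\pi_{R_{ik}}(F_{n,k}(x_k)),\qquad P_{il}=n\int_{I^n_{S_i}}\int_{I^n_{S_l}}\kappa_N(t,a)\,dt\,da .$$
If all $\omega_i$ vanish, we set $W_i=1/n$. The weights $W_i$ depend only on the covariates. The matrix $(P_{il})$ is doubly stochastic, and $P_{il}\le N/n$.

For fixed $x$, the weights are almost surely unchanged if $x,X_1,\dots,X_n$ are replaced by $u=F(x),U_1,\dots,U_n$. We therefore regard (2.1) as a function of $u$. By Fubini's theorem, the order of "almost surely" and "for $\mu$-almost every $u$" is immaterial.

Let $\gamma=1$ in the checkerboard case and $\gamma=1/2$ in the Bernstein case. **Throughout the paper**,
$$N=\lfloor n^s\rfloor,\qquad 0<s<\frac1{\gamma d},\qquad h=h_n=N^{-\gamma},\qquad \rho=1-s\gamma d,\qquad s^*=\frac1{1+\gamma d}.$$
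Thus $nh^d\sim n^\rho\to\infty$, and $s>s^*$ is equivalent to $\rho<s$.

"Eventually" means almost surely for all sufficiently large $n$. Positive constants $c,C$ may change from line to line. They may depend on $d,s,p,H$ and, in pointwise statements, on $u$.

### 2.2 Auxiliary Results

**Lemma 2.1.** *(a) If $\xi_1,\dots,\xi_n\in[0,b]$ are independent and $m=\mathbb E\sum\xi_i$, then for $t>0$*
$$\mathbb P\Big(\sum\xi_i\ge2m+t\Big)\le e^{-t/b},\qquad \mathbb P\Big(\sum\xi_i\le m/2\Big)\le e^{-m/(8b)}.$$
*(b) Let $\Gamma_n$ be the empirical measure of one coordinate of the $(U_i,V_i)$, and let $0<\beta<1$. Eventually, all intervals $J\subset\mathbb I$ satisfy*
$$|\Gamma_n(J)-\lambda(J)|\le n^{-(1-\beta)/3}\max\{\lambda(J),n^{-\beta}\}.$$

**Proof.** Part (a) consists of the usual Chernoff bounds. For a fixed interval, Bernstein's inequality bounds the probability of exceeding half the bound in (b) by $2\exp(-cn^{(1-\beta)/3})$. Apply the Borel–Cantelli lemma to the $O(n^2)$ intervals with endpoints in $n^{-1}\mathbb Z$, and sandwich a general interval between two of them. $\square$

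We will compare the rank weights with Gaussian weights in arcsine coordinates. Set
$$Tu=(2\arcsin\sqrt{u_k})_{k\le d},\qquad \phi_h(u,z)=e^{-|Tu-Tz|^2/(2h^2)},\qquad D_h(u)=\int\phi_h(u,z)\,d\mu(z).$$
The next facts are standard in kernel regression (Greblicki et al., 1984; Devroye and Krzyżak, 1989).

**Lemma 2.2.** *(a) For $\mu$-almost every $u$, $\liminf_{h\to0}D_h(u)/h^d>0$. If $\mu$ is absolutely continuous, the limit superior is finite as well.*

*(b) If $f\in L^1(\mu)$, then for $\mu$-almost every $u$,*
$$\lim_{h\to0}D_h(u)^{-1}\int\phi_h(u,z)|f(z)-f(u)|\,d\mu(z)=0.$$

*(c) If $h'\le h\le Lh'$, then $\int\phi_h(u,z)D_{h'}(u)^{-1}d\mu(u)\le C(d,L)$ for all $z$.*

**Proof.** Let $\nu=\mu\circ T^{-1}$, which is absolutely continuous if $\mu$ is. We use the differentiation theorems for Radon measures (Evans and Gariepy, 1992, Sections 1.6–1.7). At $\nu$-almost every point $t$, the ratio $\nu(B_r(t))/r^d$ has a limit in $(0,\infty]$, which is finite in the absolutely continuous case. Also, $\nu$-almost every point is a Lebesgue point of $f\circ T^{-1}$ with respect to $\nu$.

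Now write
$$\phi_h(u,z)=\int_0^\infty\mathbf 1\{|Tu-Tz|\le hr\}\,re^{-r^2/2}\,dr .$$
This gives (a). It also gives (b), since for fixed $\varepsilon>0$ the radii $hr>\varepsilon$ contribute only $O(e^{-\varepsilon^2/(2h^2)})=o(h^d)$ to the integral.

For (c), partition $\mathbb R^d$ into cubes $Q$ of side $h'$. If $Tu\in Q$, then $D_{h'}(u)\ge e^{-d/2}\nu(Q)$. The integral is therefore at most $e^{d/2}\sum_Q\sup_{t\in Q}e^{-|t-Tz|^2/(2h^2)}\le C(d,L)$. $\square$

Define
$$w_i=\frac{\phi_{h_n}(u,U_i)}{nD_{h_n}(u)}.$$
At every $u$ satisfying Lemma 2.2(a), we have $\max_iw_i\le Cn^{-\rho}$. Let $Z\ge0$ be a function of $(U,V)$, with copies $Z_i$, and let $0\le\beta<\rho$. At every such $u$, Lemma 2.1(a) and the Borel–Cantelli lemma give, almost surely,
$$\limsup_n\sum_iw_i\min\{Z_i,n^\beta\}\le2\limsup_{h\to0}\frac{\mathbb E[\phi_h(u,U)Z]}{D_h(u)}.\tag{2.2}$$
For a fixed integrable $Z$, the right side equals $2\mathbb E(Z\mid U=u)$ almost everywhere by Lemma 2.2(b).

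## 3 Weak Conditional Convergence for Arbitrary Copulas

We state the main theorem of this section and then prove it by treating the two factors in (2.1) separately.

**Theorem 3.1.** *Consider either the Bernstein estimator with arbitrary $\mu$, or the checkerboard estimator with absolutely continuous $\mu$. Then, almost surely, $\hat K_n(x,\cdot)$ converges weakly to $K_H(x,\cdot)$ for $\mathbb P^X$-almost every $x$.*

In the Bernstein case, associate with $a\in I_j^N$ the point $b=(j-1)/(N-1)$, so that $|a-b|\le1/N$. Differentiating $\log p_{N-1,j-1}$ shows that
$$\kappa_N(t,a)=Np_{N-1,j-1}(b)\,e^{-(N-1)\mathcal D(b,t)},\qquad \mathcal D(b,t)=\int_b^t\frac{z-b}{z(1-z)}\,dz.\tag{3.1}$$
Between $b$ and $t$ we have $z(1-z)\le\min\{\frac14,\bar b+|t-b|\}$. Hence
$$\mathcal D(b,t)\ge\max\Big\{2(t-b)^2,\ \frac{(t-b)^2}{2(\bar b+|t-b|)}\Big\}.\tag{3.2}$$

**Lemma 3.2.** *In the setting of Theorem 3.1, for $\mu$-almost every $u$ we eventually have*
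$$W_i\le Cw_i+n^{-3}\qquad\text{for all }i\le n.$$

**Proof.** Fix $u\in(0,1)^d$ satisfying Lemma 2.2(a).

*Bernstein case.* Consider one coordinate and suppress its index. Let $t=\Gamma_n([0,u])$, $\Delta=U_i-u$ and $a\in I^n_{R_i}$, and let $b$ be associated with $a$. Apply Lemma 2.1(b) with $\beta=s/2<1$. For some $c>0$, eventually and uniformly in $i$ and $a$,
$$|t-u|\le n^{-c},\qquad |(b-t)-\Delta|\le n^{-c}\max\{|\Delta|,h\}.$$

Suppose that $|\Delta|\le h\log n$. Recall that $N=h^{-2}$ and $T'(z)^2=1/(z(1-z))$. After decreasing $c$, both $(N-1)\mathcal D(b,t)$ and $(TU_i-Tu)^2/(2h^2)$ equal
$$\frac{N\Delta^2}{2u(1-u)}+O(n^{-c}\log^2n).$$
By Stirling's formula, $\sqrt N\,p_{N-1,j-1}(b)\to(2\pi u(1-u))^{-1/2}$ uniformly for these $i$ and $a$. By (3.1), $h\pi_{R_i}(t)$ therefore lies between two constant multiples of $e^{-(TU_i-Tu)^2/(2h^2)}$.

If $|\Delta|>h\log n$, both quantities are at most $\sqrt Ne^{-(\log n)^2/4}$, by (3.2) and $T'\ge2$. Multiplying over the coordinates gives
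$$c\,\phi_h(u,U_i)-n^{-4}\le h^d\omega_i\le C\phi_h(u,U_i)+n^{-4}.$$
By Lemma 2.1(a), eventually $\sum_i\phi_h(u,U_i)\ge nD_h(u)/2\ge cn^\rho$. Dividing proves the claim.

*Checkerboard case.* We may also assume that $u$ is a Lebesgue point of the density of $\mu$ and that the density is positive there. By Lemma 2.1(b) with $\beta=s$, eventually $\omega_i>0$ implies $\|U_i-u\|_\infty\le2h$.

In coordinate $k$, the interval $I_j^N$ containing $t=\Gamma_n([0,u_k])$ contains $(t-h/2,t)$ or $(t,t+h/2)$. The same lemma therefore shows that, in at least one of the $2^d$ cubes
$$\prod_k\big(u_k\pm[h/8,h/4]\big),$$
every observation has the maximal weight $\omega_i=N^d$. By Lemma 2.1(a), each of these cubes eventually contains at least $cnh^d$ observations. Hence
$$W_i\le C(nh^d)^{-1}\mathbf 1\{\|U_i-u\|_\infty\le2h\}.$$
This is at most $Cw_i$, because $T$ is Lipschitz near $u$ and $D_h(u)\le Ch^d$. $\square$

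The next lemma holds for both estimators and every $\mu$.

**Lemma 3.3.** *Let $\beta,\varepsilon\in(0,1)$ and $c_0=1/160$. Eventually, for all $i,l\le n$ and all $m\ge\max\{\bar V_i,n^{-\beta}\}$ with $|V_l-V_i|\ge\varepsilon m$,*
$$P_{il}\le\frac Nn\exp(1-c_0\varepsilon^2Nm).$$
*In the checkerboard case, $P_{il}=0$ if also $c_0\varepsilon^2Nm\ge1$.*

**Proof.** Since $P_{il}\le N/n$, we may assume $c_0\varepsilon^2Nm\ge1$. Then $1/N\le\varepsilon m/4$. By Lemma 2.1(b), all $a\in I^n_{S_i}$ and $t\in I^n_{S_l}$ satisfy $\bar a\le2m$ and $|t-a|\ge\varepsilon m/2$.

In the checkerboard case this gives $\kappa_N(t,a)=0$. In the Bernstein case, $\bar b\le9m/4$ and $|t-b|\ge\varepsilon m/4$, so (3.2) gives $\mathcal D(b,t)\ge\varepsilon^2m/80$. By (3.1), $\kappa_N(t,a)\le Ne^{-c_0\varepsilon^2Nm}$. $\square$

In particular, if $0<\beta<\min\{s,1\}$, then eventually
$$P_{il}\le n^{-3}\quad\text{whenever}\quad|V_l-V_i|\ge\varepsilon\max\{\bar V_i,n^{-\beta}\}.\tag{3.3}$$

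**Proof of Theorem 3.1.** Let $\psi(v)=v^q$ with $q\in\mathbb N$, and let $f(z)=\int\psi\,dK_A(z,\cdot)$. By (3.3), almost surely $\max_i|\sum_lP_{il}\psi(V_l)-\psi(V_i)|\to0$. Consequently
$$\Big|\sum_{i,l}W_iP_{il}\psi(V_l)-f(u)\Big|\le\Big|\sum_iW_i\big(\psi(V_i)-f(U_i)\big)\Big|+\sum_iW_i|f(U_i)-f(u)|+o(1),\tag{3.4}$$
where the last term does not depend on $u$.

Condition on the covariates. If $\max_iW_i\le n^{-\rho/2}$, Hoeffding's inequality shows that the first term on the right exceeds $\varepsilon$ with probability at most $2\exp(-2\varepsilon^2n^{\rho/2})$. By Lemma 3.2 this term therefore tends to zero almost surely, for almost every $u$. The second term tends to zero by Lemma 3.2, Lemma 2.2(b), and (2.2) with $Z=|f(U)-f(u)|$.

Since $q$ was arbitrary, $\sum_{i,l}W_iP_{il}\delta_{V_l}$ converges weakly to $K_A(u,\cdot)$. The discontinuities of $g$, together with $0$ and $1$, form a countable set. As $V$ is uniform, this set is $K_A(u,\cdot)$-null for almost every $u$. The continuous mapping theorem completes the proof. $\square$

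## 4 Convergence of Conditional Moments and the Critical Resolution

We now determine when the estimated distributions are uniformly integrable, the property postulated in Assumption 5.1 of Schärer and Trutschnig (2026).

**Theorem 4.1.** *In the setting of Theorem 3.1, let $p\ge1$ and suppose that one of the following holds:*

*(i) $\mathbb E|Y|^p\log^+|Y|<\infty$;*

*(ii) $\mathbb E|Y|^p<\infty$, $s>s^*$, and $\mu$ is absolutely continuous.*

*Then, almost surely, $d_p(\hat K_n(x,\cdot),K_H(x,\cdot))\to0$ for $\mathbb P^X$-almost every $x$.*

For $0<t\le1/2$ and $M\in\mathbb N$, put
$$\zeta(t)=\max\{|g(t)|,|g(1-t)|\}^p,\qquad \zeta_M=\zeta\mathbf 1\{\zeta>M\},\qquad Z=\zeta_M(\bar V/2).$$
The functions $\zeta$ and $\zeta_M$ are non-increasing and integrable, and $|Y|^p\le\zeta(\bar V)$. In particular $t\zeta(t)\to0$ as $t\to0$, and almost surely $\sum_{l\le n}\zeta(\bar V_l)=O(n)$. Under (i) we also have
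$$\mathbb EZ\log^+Z<\infty,\qquad\int_0^{1/2}\zeta(t)\log(1/t)\,dt<\infty.\tag{4.1}$$
For the second statement, distinguish whether or not $\zeta(t)\le t^{-1/2}$.

Let $\Theta_n^M(u)$ be the integral of $|y|^p\mathbf 1\{|y|^p>M\}$ with respect to $\hat K_n$. If $\bar V_l\ge\bar V_i/2$, then $\zeta_M(\bar V_l)\le Z_i$. Lemma 3.2 and double stochasticity therefore give
$$\Theta_n^M\le C\sum_iw_iZ_i+CL_n+o(1),\qquad L_n=\sum_{i,l:\ \bar V_l<\bar V_i/2}w_iP_{il}\,\zeta(\bar V_l).\tag{4.2}$$
The first term is an ordinary kernel average. The term $L_n$ measures the transfer of extreme responses to other observations.

We use the blocks $2^{j-1}<n\le2^j$ and write $h_{(j)}=h_{2^{j-1}}$. In block $j$,
$$w_i\le w_{ji}^*:=\frac{\phi_{h_{(j)}}(u,U_i)}{2^{j-1}D_{h_{(j+1)}}(u)},\qquad \int w^*_{ji}\,d\mu\le C2^{-j},\tag{4.3}$$
by Lemma 2.2(c). The following lemma is a strong law of the type studied by Kozek et al. (1998).

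**Lemma 4.2.** *Under (i) or (ii), for almost every $u$, almost surely,*
$$\limsup_n\sum_iw_iZ_i\le C\,\mathbb E(Z\mid U=u),$$
*where $C$ does not depend on $M$.*

**Proof.** Assume (i). In block $j$,
$$\sum_iw_iZ_i\le\sum_iw_i\min\{Z_i,n^{\rho/2}\}+\sum_{i\le2^j}w^*_{ji}Z_i\mathbf 1\{Z_i>2^{(j-1)\rho/2}\}.$$
The first sum is covered by (2.2). Integrate the second against $\mu$, take expectations and sum over $j$. By (4.3) the result is at most $C\sum_j\mathbb EZ\mathbf 1\{Z>2^{(j-1)\rho/2}\}$, which is finite by (4.1). So the second sum tends to zero almost surely for almost every $u$.

Assume (ii). Put $\ell_j=2^jh_{(j)}^d\asymp2^{j\rho}$ and $\xi_{ji}=\phi_{h_{(j)}}(u,U_i)Z_i/\ell_j$. By Lemma 2.2(a), $\sum_iw_iZ_i\le C\sum_{i\le2^j}\xi_{ji}$ in block $j$. We claim that, for almost every $u$,
$$\sum_j2^j\,\mathbb E\min\{\xi_{j1}^2,1\}<\infty.\tag{4.4}$$
Indeed, let
$$\Phi(y)=\int_{\mathbb R^d}\min\{1,y^2e^{-|t|^2}\}\,dt\le C\min\{y^2,y^{1/2}\}.$$
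The Lebesgue integral of the series (4.4) in the variable $t=Tu$ is at most
$$\mathbb E\sum_j\ell_j\Phi(Z/\ell_j)\le C\,\mathbb E\sum_j\min\{Z^2/\ell_j,(Z\ell_j)^{1/2}\}\le C\,\mathbb EZ.$$
Absolute continuity of $\mu$ proves the claim.

By (4.4), almost surely for large $j$, no $\xi_{ji}$ with $i\le2^j$ exceeds one. Moreover, the sums $\sum_{i\le2^j}\min\{\xi_{ji},1\}$ have summable variances, so almost surely they differ from their means by $o(1)$. These means are at most $h_{(j)}^{-d}\,\mathbb E[\phi_{h_{(j)}}(u,U)Z]$. Lemma 2.2(a) and (b) finish the proof. $\square$

**Lemma 4.3.** *Under (i) or (ii), $L_n\to0$ almost surely for almost every $u$.*

**Proof.** Every pair occurring in $L_n$ satisfies $|V_l-V_i|\ge\bar V_i/2$.

Assume (ii), and choose $\beta$ with $\rho<\beta<\min\{s,1\}$. By (3.3), the indices $i$ with $\bar V_i\ge n^{-\beta}$ contribute at most $n^{-3}\sum_iw_i\sum_l\zeta(\bar V_l)=o(1)$.

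For the other indices, consider the balls of radius $jh_{(j)}$ around those $TU_i$, $i\le2^j$, for which $\bar V_i<2^{-(j-1)\beta}$. Their expected total volume is $O(j^d2^{j(\rho-\beta)})$, which is summable. Thus, almost surely and for almost every $u$, the point $Tu$ lies outside these balls for all large $j$. The corresponding weights are then at most $e^{-j^2/2}$, and they contribute at most $e^{-j^2/2}\sum_l\zeta(\bar V_l)=o(1)$.

Assume (i). If $s\ge1$, then $d=1$ and (ii) holds, so let $s<1$. When $\bar V_i\ge n^{-s}$, apply Lemma 3.3 with $\beta=s$, $\varepsilon=1/2$ and $m=\bar V_i$. Otherwise use $P_{il}\le N/n$. Eventually, all pairs occurring in $L_n$ satisfy
$$P_{il}\le e\,\frac Nn\,e^{-c_0N(\bar V_i+\bar V_l)/8}.$$
With $q_j=c2^{js}$ for a suitable $c>0$, it follows that $L_n\le CB_j(u)\tau_j$ in block $j$, where
$$B_j(u)=q_j\sum_{i\le2^j}w^*_{ji}e^{-q_j\bar V_i},\qquad \tau_j=2^{-j}\sum_{l\le2^j}e^{-q_j\bar V_l}\zeta(\bar V_l).$$
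By (4.3), $\int B_j\,d\mu\le Cq_j2^{-j}\sum_{i\le 2^j}e^{-q_j\bar V_i}$. This sequence is almost surely bounded by Lemma 2.1(a), since $\mathbb Ee^{-q_j\bar V}\le2/q_j$ and $s<1$.

Furthermore, $\sum_je^{-q_jt}\le C\log(1/t)$ for $t\le1/2$, so (4.1) gives $\mathbb E\sum_j\tau_j<\infty$. Hence $\int\sum_jB_j\tau_j\,d\mu<\infty$ almost surely, and $B_j(u)\tau_j\to0$ for almost every $u$. $\square$

**Proof of Theorem 4.1.** By (4.2) and the two lemmas,
$$\limsup_n\Theta_n^M(u)\le C\,\mathbb E\big(\zeta_M(\bar V/2)\mid U=u\big).$$
For almost every $u$ the right side tends to zero as $M\to\infty$. This is the required uniform integrability, and Theorem 3.1 supplies weak convergence. $\square$

A change in the marginal estimator alone removes the logarithm. The idea of using truncation for this purpose is due to Algoet and Györfi (1999).

**Theorem 4.4.** *In the setting of Theorem 3.1, fix $0<\beta<\min\{s,\rho\}$ and put $k_n=\lceil n^{1-\beta}\rceil$. Let $\tilde K_n(x,\cdot)$ be the image of $\hat K_n(x,\cdot)$ under clipping to the interval between the order statistics $Y_{(k_n)}$ and $Y_{(n+1-k_n)}$. If $\mathbb E|Y|^p<\infty$, then almost surely $d_p(\tilde K_n(x,\cdot),K_H(x,\cdot))\to0$ for $\mathbb P^X$-almost every $x$.*

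**Proof.** The clipped responses are $g(V_l')$, where $V_l'$ is $V_l$ clipped in the same way. By Lemma 2.1(b), eventually
$$|V'_l-V_l|\le2n^{-\beta},\qquad \overline{V'_l}\ge\max\{\bar V_l,n^{-\beta}/2\}.$$
By the first inequality, the proof of Theorem 3.1 still gives weak convergence.

By the second inequality and (3.3) with $\varepsilon=1/2$, the condition $P_{il}>n^{-3}$ implies $\overline{V'_l}\ge\frac12\max\{\bar V_i,n^{-\beta}\}$. Since $t\zeta(t)\to0$, such pairs satisfy $\zeta_M(\overline{V'_l})\le\min\{Z_i,n^\beta\}$ for large $n$. By Lemma 3.2, the analogue of $\Theta_n^M$ is therefore at most $C\sum_iw_i\min\{Z_i,n^\beta\}+o(1)$. Apply (2.2) and let $M\to\infty$. $\square$

The rest of this section shows that, for the unmodified estimator, the logarithm is necessary for each individual marginal. The construction is in the spirit of the converse to the dominated convergence theorem of Blackwell and Dubins (1963).

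**Theorem 4.5.** *Consider either estimator with $s\le s^*$. Let $p\ge1$, and let $G$ be any continuous distribution function with*
$$\mathbb E|Y|^p<\infty=\mathbb E|Y|^p\log^+|Y|.$$
*There is a copula $A$ with independent covariates, and with $(u,v)\mapsto K_A(u,[0,v])$ continuous on $\mathbb I^{d+1}$, that has the following property. For $\mathbb P^X$-almost every $x$, along a deterministic subsequence depending on $x$,*
$$\int|y|^p\,\hat K_n(x,dy)\to\infty\quad\text{in probability}.$$
*If $p=1$, the same is true of $|\int y\,\hat K_n(x,dy)|$.*

*For the Bernstein estimator, these conclusions hold with comonotone in place of independent covariates whenever $s\le2/3$.*

**Proof.** The estimator is equivariant under reflections and shifts of $Y$. We may thus assume that the upper tail has infinite logarithmic moment and that $g(1/2)=0$. The function $\chi(t)=g(1-t)^p$ on $(0,1/2]$ is non-increasing and integrable, so $\chi(t)\le C/t$. Consequently $\int\chi(t)\log(1/t)\,dt=\infty$.

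*Step 1: the copula.* Fix $\theta\in(1,1/s)$. For large $j$ set
$$\sigma_j=\int_{2^{-\theta j}}^{2^{-j-1}}\chi(t)\,dt.$$
Then $\sigma_j\to0$. Every small $t$ belongs to at least $c\log(1/t)$ of the integration intervals, so $\sum\sigma_j=\infty$. Choose $j_0$ so large that $\sigma_j\le1/5$ for $j\ge j_0$ and $\sum_{j\ge j_0}j^32^{-j}\le1$. Put
$$\mathcal J=\{j\ge j_0:\sigma_j\ge j^{-2}\},\qquad \Sigma_j=1+\sum_{i\in\mathcal J,\,i\le j}\sigma_i,\qquad b_j=\sigma_j/\Sigma_j .$$
Then $\Sigma_j\to\infty$, and $j^{-3}\le b_j\le1/5$ for $j\in\mathcal J$. By the Abel–Dini theorem, $\sum_{j\in\mathcal J}b_j=\infty$.

Place arcs of lengths $b_j$, $j\in\mathcal J$, consecutively around the circle $\mathbb R/\mathbb Z$. Every point is covered infinitely often. Let $f_j$ equal $1/(4b_j)$ within distance $b_j$ of the $j$-th arc, decrease linearly to zero over a further distance $b_j$ on each side, and vanish elsewhere. It is a continuous probability density.

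With $J_j=(1-2^{-j-1},1-2^{-j-2}]$, define
$$k(u,v)=1+\sum_{j\in\mathcal J}\big(f_j(u_1)-1\big)\big(\mathbf 1_{J_j}(v)-2^{-j}\mathbf 1_{(1/2,3/4]}(v)\big).$$
This function is non-negative by the choice of $j_0$, and it integrates to one in $v$ and in $u_1$.

Let $U$ be uniform on $\mathbb I^d$ or, for the last assertion, on its diagonal. Given $U=u$, let $V$ have density $k(u,\cdot)$. This defines a copula. The function $K_A(u,[0,v])$ is a uniformly convergent series of continuous functions.

*Step 2: the upper tail.* In the independent case $nD_h(u)\ge cnh^d\ge cN$, because $s\le s^*$. In the comonotone Bernstein case $nD_h(u)\ge cnh\ge cN$, because $s\le2/3$. By Lemma 3.2, for almost every $u$, eventually
$$\max_iW_i\le C/N.\tag{4.5}$$
Fix such a $u$. Let $j\to\infty$ through the indices whose arc contains $u_1$, and take $n=\lceil2^{j/s}\rceil$, so that $N=2^j$.

By Lemma 2.1(b), eventually $V_i>1-\frac1{2N}$ implies $I^n_{S_i}\subset I_N^N$. On $I_N^N\times I_N^N$ we have $\kappa_N\ge N/e$. Thus $P_{il}\ge N/(en)$ for any two such observations, and
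$$\int(y^+)^p\,\hat K_n(x,dy)\ge e^{-1}B\tau,\tag{4.6}$$
where
$$B=N\sum_iW_i\mathbf 1_{J_j}(V_i),\qquad \tau=\frac1n\sum_{l:\ 2^{-\theta j}<1-V_l<2^{-j-1}}\chi(1-V_l).$$
The variable $\tau$ has mean $\sigma_j$ and variance at most $C2^{\theta j}\sigma_j/n=o(\sigma_j^2)$. Hence $\tau/\sigma_j\to1$ in probability.

Given the covariates, $B$ has mean $\frac14\sum_iW_if_j(U_{i1})$. By Lemma 3.2, the total weight of the observations with $|U_{i1}-u_1|>j^{-3}$ tends to zero. The conditional mean is therefore $(1+o(1))/(16b_j)$. By (4.5), the conditional variance is at most $C$ times the conditional mean. Since $b_j\to0$, we obtain $16b_jB\to1$ in probability.

Thus $B\tau/\Sigma_j\to1/16$ in probability, and (4.6) proves the first assertion.

*Step 3: the lower tail.* For $p=1$ it remains to show that $\sum_{i,l}W_iP_{il}Y_l^-$ is bounded in probability. By (3.3), the indices $i$ with $V_i\ge1/2$ contribute at most $|g(1/4)|+o(1)$.

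Since $k(u,v)=1$ for $v\le1/2$, the vector $(\min\{V_l,1/2\})_{l\le n}$ is independent of the covariates. It determines the variables $\mathbf 1\{V_i<1/2\}\sum_lP_{il}Y_l^-$. By exchangeability and double stochasticity, each of them has expectation at most $\mathbb EY^-$. The remaining indices therefore contribute at most $\mathbb EY^-$ in expectation. $\square$

## 5 Integrated Convergence of the Empirical Checkerboard Approximations

For integrated errors the checkerboard estimator needs neither absolute continuity nor a logarithmic moment.

**Theorem 5.1.** *Consider the checkerboard estimator with $0<s<1/d$. For every copula and every $p\ge1$ with $\mathbb E|Y|^p<\infty$,*
$$\int d_p^p\big(\hat K_n(x,\cdot),K_H(x,\cdot)\big)\,d\mathbb P^X(x)\to0\quad\text{almost surely}.$$

The preimages of the intervals $I_j^N$ under the empirical marginal distribution functions of the $U_i$ divide each axis into $N$ intervals. By Lemma 2.1(b), these have lengths $(1+o(1))/N$, uniformly.

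Their products form $N^d$ random *cells* $Q$. On each cell, $\alpha_i(Q)=N^{-d}\omega_i\in[0,1]$ is constant. For each $i$ we have $\sum_Q\alpha_i(Q)=1$, with at most $2^d$ nonzero terms. Call $Q$ *light* if $\sum_i\alpha_i(Q)<n^{\rho/2}$.

The next lemma is an almost sure form of the condition of Stone (1977). We handle the random cells by counting partitions, as in Lugosi and Nobel (1996).

**Lemma 5.2.** *The total $\mu$-measure of the light cells tends to zero almost surely. Moreover, let $\mathcal E_n$ be a deterministic family of at most $n$ Borel subsets of $\mathbb I^{d+1}$. Eventually, for all $E\in\mathcal E_n$,*
$$\int\sum_iW_i\mathbf 1_E(U_i,V_i)\,d\mu\le18\big(\mu_A(E)+1/N\big).$$

**Proof.** By Lemma 2.1(a), eventually
$$\frac1n\sum_i\mathbf 1_E(U_i,V_i)\le2\mu_A(E)+\frac1N\qquad\text{for all }E\in\mathcal E_n.\tag{5.1}$$
If $d=1$, each cell has $\sum_i\alpha_i(Q)=n/N$ and length at most $2/N$. No cell is light, $\int W_i\,d\mu\le2/n$, and (5.1) proves the lemma.

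Let $d\ge2$, so that $s<1/2$. Choose $0<\eta<\rho$ with $2s+2\eta<1$. Shorten each marginal interval at both ends by an amount between $n^{\eta-1}$ and $2n^{\eta-1}$, so that its endpoints lie in $n^{-1}\mathbb Z$. This produces boxes $Q'\subset Q$. By Lemma 2.1(b), eventually:

- $U_i\in Q'$ implies $\alpha_i(Q)=1$;
- the complement of $\bigcup Q'$ has $\mu$-measure $O(Nn^{\eta-1})$ and contains $O(Nn^\eta)$ observations, which we call exceptional.

Let $n_Q$ count the $U_i$ in $Q'$, and let $n_Q^E$ count those for which also $(U_i,V_i)\in E$. Applying Lemma 2.1(a) to the $O(n^{2d})$ grid boxes gives, eventually,
$$n\mu(Q')\le2n_Q+n^\eta\qquad\text{for all }Q.\tag{5.2}$$
The light cells therefore have total measure at most $N^d(2n^{\rho/2}+n^\eta)/n+o(1)=o(1)$.

Put $\xi_Q=n\mu(Q')\,n_Q^E/\max\{n_Q,1\}$, and let $z_Q$ be the number of exceptional observations with $\alpha_i(Q)>0$. Unless all $\alpha_i(Q)$ vanish, (5.2) gives
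$$n\int_{Q'}\sum_iW_i\mathbf 1_E(U_i,V_i)\,d\mu\le\xi_Q+(2+n^\eta)z_Q.$$
On the other cells $W_i=1/n$, and (5.1) applies. Altogether, the integral in the lemma is at most
$$\frac1n\sum_Q\xi_Q+2\mu_A(E)+\frac1N+O(Nn^{2\eta-1}),\tag{5.3}$$
and the last term is $o(1/N)$.

To bound $\sum\xi_Q$, first fix a deterministic system of disjoint boxes and let the sample size be Poisson with mean $n$. The $\xi_Q$ are then independent. Write $m=\mathbb En_Q$ and $a=\mathbb En_Q^E$. We always have $\xi_Q\le m\mathbf 1\{n_Q^E\ge1\}$, and $\xi_Q\le2n_Q^E$ if $n_Q\ge m/2$. Also
$$\mathbb P(n_Q^E\ge1,\ n_Q<m/2)\le\mathbb E\big[n_Q^E\mathbf 1\{n_Q<m/2\}\big]=a\,\mathbb P(n_Q+1<m/2)\le ae^{-m/8}.$$
It follows that $\mathbb Ee^{\xi_Q/8}\le\mathbb Ee^{n_Q^E/4}+a\le e^{2a}$, whence
$$\mathbb P\Big(\sum_Q\xi_Q>16n\mu_A(E)+8n/N\Big)\le e^{-n/N}.$$
Conditioning on sample size $n$ costs a factor of at most $e\sqrt n$. There are at most $(n+1)^{2dN}$ possible systems $(Q')$ and at most $n$ sets $E$. Since $N\log n=o(n/N)$, the union bound is summable in $n$. Inserting the result into (5.3) proves the lemma. $\square$

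**Proof of Theorem 5.1.** We first show that the right side of (3.4) tends to zero in $L^1(\mu)$ almost surely. The light cells are negligible. On the at most $n$ other cells, $\max_iW_i\le n^{-\rho/2}$, so the first term tends to zero uniformly by the conditional Hoeffding bound.

For the second term, Lusin's theorem gives a continuous $\tilde f:\mathbb I^d\to\mathbb I$ with $\mu(f\ne\tilde f)<\varepsilon$. By Lemma 5.2, replacing $f$ by $\tilde f$ changes the integral by at most $19\varepsilon+18/N$. For $\tilde f$ the integral tends to zero, because outside the light cells $W_i>0$ implies $\|U_i-u\|_\infty\le2/N$.

Arguing as in Theorem 3.1, we conclude that almost surely every subsequence has a further subsequence along which $\hat K_n\to K_H$ weakly almost everywhere.

Next we bound the tails. If $\bar V_i\ge640/N$, Lemma 3.3 with $\beta=s$ and $\varepsilon=1/2$ shows that $P_{il}=0$ unless $\bar V_l\ge\bar V_i/2$. For the other $i$ we use $P_{il}\le N/n$. Apply Lemma 5.2 to the set $\{\bar v<640/N\}$ and to the sets $\{\bar v\le2^{-j}\}$ with $2^{-j}\ge1/N$. This yields
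$$\int\Theta_n^M\,d\mu\le C\sum_{j\ge1}2^{-j}\zeta_M(2^{-j-2})+\frac Cn\sum_l\zeta_M(\bar V_l).$$
Hence $\limsup_n\int\Theta_n^M\,d\mu\le C\int_0^{1/2}\zeta_M(t)\,dt$ almost surely.

Finally, let a superscript $M$ on a kernel denote clipping to $[-M^{1/p},M^{1/p}]$. The triangle inequality bounds the integral in the theorem by
$$3^{p-1}\Big(\int\Theta_n^M\,d\mu+\int d_p^p(\hat K_n^M,K_H^M)\,d\mathbb P^X+\mathbb E|Y|^p\mathbf 1\{|Y|^p>M\}\Big).$$
The middle term tends to zero by the subsequence property and bounded convergence. Let $M\to\infty$. $\square$

## 6 Consequences to Nonparametric Regression

### 6.1 Mean Regression

Let $r_n(x)=\int y\,\hat K_n(x,dy)$ and $r(x)=\mathbb E(Y\mid X=x)$. Call $r_n$ *pointwise consistent* if, almost surely, $r_n(x)\to r(x)$ for $\mathbb P^X$-almost every $x$. Means differ by at most $d_1\le d_p$, so Sections 4 and 5 immediately give the following result.

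**Theorem 6.1.** *Fix a continuous marginal $G$ with $\mathbb E|Y|<\infty$, and let $0<s<1/(\gamma d)$.*

*(a) Either estimator is pointwise consistent for all copulas with absolutely continuous $\mu$ if and only if*
$$s>s^*\qquad\text{or}\qquad\mathbb E|Y|\log^+|Y|<\infty.$$
*For $d=1$ this class consists of all copulas.*

*(b) If $s\le2/3$, which is automatic for $d\ge3$, the Bernstein estimator is pointwise consistent for all copulas if and only if $\mathbb E|Y|\log^+|Y|<\infty$.*

*(c) The mean of the winsorized Bernstein estimator is pointwise consistent for all copulas.*

*(d) If $\mathbb E|Y|^p<\infty$, the checkerboard estimator satisfies $\int|r_n-r|^p\,d\mathbb P^X\to0$ almost surely for all copulas.*

For $N=n$ the Bernstein approximation is the empirical beta copula of Segers et al. (2017). With $d=1$ and $s=1$, part (a) shows that its regression estimator is strongly universally pointwise consistent.

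By contrast, suppose that $d=1$, $Y\ge0$ and $\mathbb P(Y>y)=1/(y\log^2y)$ for large $y$. For every $s\le1/2$, Theorem 4.5 provides a copula with a continuous Markov kernel for which $\limsup_nr_n(x)=\infty$ almost surely and almost everywhere. So the uniform integrability assumption of Schärer and Trutschnig cannot simply be omitted.

### 6.2 Quantile and Expectile Regression

**Theorem 6.2.** *In the setting of Theorem 3.1, the following holds almost surely for $\mathbb P^X$-almost every $x$. For every $\tau\in(0,1)$, the distance of any $\tau$-quantile of $\hat K_n(x,\cdot)$ from the interval of $\tau$-quantiles of $K_H(x,\cdot)$ tends to zero.*

**Proof.** Choose continuity points $y_1$ below and $y_2$ above this interval, arbitrarily close to it. By weak convergence, eventually $\hat K_n(x,(-\infty,y_1])<\tau<\hat K_n(x,(-\infty,y_2])$. $\square$

**Theorem 6.3.** *For each $\alpha\in(0,1)$, the $\alpha$-expectile of the estimated conditional distribution is pointwise consistent under the hypotheses of Theorem 4.1 or Theorem 4.4. Under those of Theorem 5.1, it converges almost surely in $L^p(\mathbb P^X)$.*

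**Proof.** The $\alpha$-expectile of a law $P$ is the zero of
$$t\mapsto\int\big(\alpha(y-t)^+-(1-\alpha)(t-y)^+\big)\,dP(y).$$
This function decreases at rate at least $\min\{\alpha,1-\alpha\}$, and its integrand is $1$-Lipschitz in $y$. The expectile is therefore Lipschitz with respect to $d_1$. $\square$

Taking $p=2$ in Theorems 4.1 and 4.4 likewise gives pointwise consistency of the estimated conditional variance.

**Remark 6.4.** The positive results extend to discontinuous marginals. Attach an independent uniform variable to each coordinate of each observation and of the query point, and use these variables to break ties. The ranks are then those of the distributional transforms $(U_i,V_i)$ (Rüschendorf, 2009). These have uniform marginals, $Y_i=g(V_i)$, and the conditional law of $Y$ given $U$ is $K_H(X,\cdot)$. The proofs use nothing else about the marginals. "Almost every $x$" then refers to the query point together with its auxiliary variables.

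**Remark 6.5.** Two cases in which $\mu$ is not absolutely continuous remain open here. For the checkerboard estimator we prove integrated, but not pointwise, convergence. For the unmodified Bernstein estimator with $d=2$ and $2/3<s<1$, we prove that the logarithmic moment is sufficient but do not determine the weakest sufficient condition.
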